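\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Order-Optimal Data Collection with a Reply on Every Undirected Network of Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ agents in a known connected undirected network holds one bit. A sink must learn all the bits, and every agent must learn a one-bit reply computed from them. Nodes broadcast in a predetermined order over independent links with constant noise. For binary symmetric channels and the hardest reply function, we show that on every such network the minimum number of broadcasts is
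\[
\Theta\big(D+(\rho+\gamma)\log N+N\log\log N\big).
\]
Here $D$ is the sum of the distances to the sink, $\rho$ is the sum of the inverse degrees, and $\gamma$ is the fractional domination number. For collection without a reply, the same expression without $\gamma$ is tight on all networks of bounded radius or comparable degrees, and is within a factor $O(\log\log N)$ on every network. For erasure channels, with a sink that may broadcast, the cost is $\Theta(D+N\log N/d)$ when all degrees are $\Theta(d)$. It is $\Theta(D)$, the order of the noiseless cost, whenever the minimum degree is $\Omega(\log N)$.
\end{abstract}

\section{Introduction}
Suppose that $N$ agents, each holding one random bit, are joined to one another and to a sink by the edges of a graph $\G$. In each time slot one node broadcasts one bit, and each neighbor receives an independently corrupted copy. How many broadcasts, and hence how much energy, does it take for the sink to learn all the bits?

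Without noise the answer is $D$, the sum of the distances from the agents to the sink. With noise, $O(D+N\log N)$ broadcasts always suffice~\cite{YKGlong}. On the complete graph, Gallager~\cite{Gal} reduced the cost to $O(N\log\log N)$, and Goyal, Kindler and Saks~\cite{GKS} proved this optimal for the binary symmetric channel (BSC).

Yang, Kar and Grover asked how much of this saving survives in other topologies. In~\cite{YKG} they obtained $O(N\log\log N)$ for the binary erasure channel (BEC) on a random graph of logarithmic degree in which each agent also has a link to the sink. In~\cite{YKGlong} they posed the problem for an arbitrary graph. Their general bounds match when the degree is bounded or the average distance is $\Omega(\log N)$. Elsewhere they differ by a factor of up to $\log N/\log\log N$ for the BSC and $\log N$ for the BEC. Tight results for grids~\cite{KAF} and geometric graphs~\cite{YKGlong} use the cliques that these graphs contain.

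In this paper we give a scheme that adapts to any connected undirected graph. Let $\rho$ be the sum of the inverse degrees of the agents, and let $\gamma$ be the fractional domination number. Over the BSC, collecting the data and returning a one-bit decision to all agents costs, for the hardest decision function,
\begin{equation}\label{eq:main}
\Theta\big(D+(\rho+\gamma)\log N+N\log\log N\big),
\end{equation}
with constants that do not depend on the graph. The terms pay, respectively, for moving the data, for making every agent heard, for making every agent hear, and for encoding from noisy copies. All three parameters can be computed in polynomial time.

Related work on the complete graph shows that the assumptions matter. Efremenko, Kol and Saxena~\cite{EKS} reach $O(N)$ in a model where the order of speaking is adaptive. We keep the predetermined order of~\cite{Gal,GKS,YKG}. For the BEC, Grossman, Haeupler and Mohanty~\cite{GHM} use $O(N\log^*N)$ broadcasts by reassigning helpers to the bits that are still missing. Our erasure scheme builds on that idea. It needs no cliques, and has constant overhead on every graph of minimum degree $\Omega(\log N)$.

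In coding terms, our starting point is the graph code of~\cite{YKG}, in which neighbors compute parity checks of an agent's bit. Two things go wrong on an irregular graph. First, an agent of low degree needs very reliable checks, which its neighbors of high degree cannot afford to send. We let those neighbors treat the checks as new data and encode them again. This gives a cascade reminiscent of Spielman's codes~\cite{Spi}, except that the data grow at each level while their price falls faster. Second, the final checks are too many to carry to a distant sink. We first give the sink an unreliable draft of the input, and then send only hashes of the checks, in the manner of Slepian and Wolf~\cite{SW}. The main contributions are these:
\begin{itemize}
\item we prove~\eqref{eq:main} for every connected undirected BSC network;
\item for collection alone over the BSC, we show that~\eqref{eq:main} without $\gamma$ is within a factor $O(\log\log N)$ on every such network, and is tight for bounded radius or comparable degrees;
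\item for the BEC with a broadcasting sink, we obtain tight bounds, with no $N\log\log N$ term, on all such networks whose degrees are comparable or are all $\Omega(\log N)$.
\end{itemize}

\section{System Model and Problem Formulations}
Let $\G$ be a connected undirected graph on a set $\mathcal V$ of $N$ agents and a sink $v_0$. The graph is known to all nodes. Agent $v$ holds a uniform bit $x_v$, and these bits are independent. Write $h_v$ for the distance from $v$ to $v_0$, $d_v$ for its degree, and $\Nb[v]$ for its closed neighborhood. Define
\begin{gather*}
D=\sum_{v\in\mathcal V}h_v,\qquad \rho=\sum_{v\in\mathcal V}\frac1{d_v},\\
\gamma=\min\Big\{\sum_u y_u:\ y\ge0,\ \sum_{u\in\Nb[v]}y_u\ge1\ \ \forall v\in\mathcal V\Big\},
\end{gather*}
where $u$ ranges over all nodes. The quantities $h_{\max}$, $d_{\max}$ and $d_{\min}$ are taken over the agents.

\subsection{Collecting Data and Returning a Decision}
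A scheme fixes a finite sequence of speakers in advance. In its slot, a speaker broadcasts one bit, computed from its input, its past receptions and random coins. The sink may be a speaker. A \emph{reception} is a pair consisting of a slot and a neighbor of its speaker. Receptions are independently flipped with probability $\epsilon\in(0,\frac12)$ in the BSC model, or erased with probability $\epsilon\in(0,1)$ in the BEC model. Local computation is free. Shared coins are allowed, since they can be fixed without increasing the average error.

Fix a constant $a>0$ and a target error probability $p_{\rm tar}\in[N^{-a},\frac13]$. Hidden constants depend only on $\epsilon$ and $a$, and $N$ is assumed sufficiently large.

\textbf{Problem 1 (collection).} Find the least number $C(\G)$ of broadcasts with which the sink outputs $\mathbf x$ with error probability at most $p_{\rm tar}$.

\textbf{Problem 2 (collection with a reply).} Find the least number $C^+(\G)$ such that, for every Boolean function $f$, some scheme of that length makes the sink output $\mathbf x$ and every agent output $f(\mathbf x)$. The probability that any output is wrong must be at most $p_{\rm tar}$.

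Filling erasures with fair coins turns a BEC$(\epsilon)$ into a BSC$(\epsilon/2)$. Hence lower bounds for the BEC apply to the BSC, and upper bounds for the BSC apply to the BEC.

\subsection{Lower Bounds on the Number of Broadcasts}
\begin{theorem}[Lower bounds]\label{thm:lower}
For every $\G$ and both channels,
\begin{align*}
C(\G)&=\Omega(D+\rho\log N),\\
C^+(\G)&=\Omega(D+(\rho+\gamma)\log N).
\end{align*}
For the BSC, both quantities are also $\Omega(N\log\log N)$.
\end{theorem}

The terms $D$ and $N\log\log N$ already appear in~\cite{YKGlong}. The other two follow from the erasure argument of~\cite{YKG}, which we use in the following form.

\begin{lemma}\label{lem:cut}
Take a BEC scheme with error probability at most $\frac13$, and disjoint sets $F_1,\dots,F_M$ of receptions. Suppose that the conditional error probability is at least $\frac12$ under every erasure pattern that erases all of some $F_j$. Then $|F_j|\ge\theta_M:=\frac{\ln M}{2\ln(1/\epsilon)}$ for all but at most $2\sqrt M$ indices $j$.
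\end{lemma}
\begin{proof}
We have $\prod_j(1-\epsilon^{|F_j|})\ge\frac13$, so $\sum_j\epsilon^{|F_j|}\le\ln3<2$. Each exceptional index contributes more than $M^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let node $u$ broadcast $T_u$ times, and let $T=\sum_uT_u$.

Let $n_j$ be the number of agents at distance at least $j$ from the sink. Fix the noise, the coins and the bits of all nearer agents. The sink's output is then a function of the bits broadcast from distance exactly $j$. If there were fewer than $n_j$ such bits, it would be correct with probability at most $\frac12$. So $T\ge\sum_{j\ge1}n_j=D\ge N$.

Next, let $F_v$ consist of the $T_vd_v$ receptions of the broadcasts of agent $v$. If they are all erased, the sink's output is independent of $x_v$. Lemma~\ref{lem:cut} gives $T\ge\theta_N(\rho-2\sqrt N)$. Together with $T\ge N$, this gives $T=\Omega(\rho\log N)$.

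For Problem 2, take $f$ to be parity, and let $F_v$ consist of the receptions at $v$. If they are all erased, the output of $v$ is independent of $f(\mathbf x)$. By Lemma~\ref{lem:cut}, the weights $y_u=T_u/\theta_N$ satisfy all but $2\sqrt N$ of the constraints defining $\gamma$. Hence $\gamma\le T/\theta_N+2\sqrt N$, and $T=\Omega(\gamma\log N)$.

Finally, the main theorem of~\cite{GKS} says that in a complete BSC network with fixed $\epsilon$, a receiver needs $\Omega(n\log\log n)$ broadcasts to recover $n$ uniform bits with constant success probability. A scheme for $\G$ can be run on the complete graph. If the receiver is required to be silent, our sink acts as one more sender and forwards its output with $O(N)$ coded bits.
\end{proof}

\section{Main Technique: Cascaded Graph Code}
Let $L$ be the least power of two with $L\ge(a+10)\log_2N$, and let $\ell$ be the least power of two with $\ell\ge\log_2L$. Thus $L=\Theta(\log N)$ and $\ell=\Theta(\log\log N)$. In each scheme we will discard $O(N^5)$ events of probability $O(e^{-L})$ each, whose total probability is below $p_{\rm tar}$.

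\subsection{Blocks, Hubs and Routes}
By the coding theorem for linear codes~\cite{GalBook}, a node can send $101b$ bits with $O(b)$ broadcasts so that each neighbor fails to decode with probability at most $e^{-101b}$. We call this a \emph{block of size $b$}. Over the BSC we use syndrome decoding, so the decoded message is the sent one plus an \emph{error vector} that depends only on the noise. Over the BEC the decoder either succeeds or declares failure, according to the erasure pattern alone. Different pairs of a block and a receiver behave independently. We discard the event that any block of size $L$ fails.

A set $H\ni v_0$ of nodes will serve as \emph{hubs}. It has \emph{reach} $r\ge1$ if every node is within distance $r$ of $H$. A node is \emph{covered} if it is a hub or a neighbor of one. The next lemma is a grouping argument familiar from capacitated network design~\cite{HRS}.

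\begin{lemma}[Routes]\label{lem:routes}
Let $H$ have reach $r$. Then $H$ lies in a subtree of $\G$ with $O(r|H|)$ nodes. Suppose further that tokens $j$ of weights $\alpha_j\in(0,1]$ are placed at hubs $u_j$. The tokens can be split into groups $g$ of weight less than $2$, each with a tree $U_g\subseteq\G$ containing $v_0$ and the hubs of its tokens, so that
\begin{equation}\label{eq:routes}
\sum_g|U_g|=O\Big(r|H|+\sum_j\alpha_j(1+h_{u_j})\Big),
\end{equation}
where $|U_g|$ is the number of nodes of $U_g$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:routes}.
\end{proof}

If each node of $U_g$ holds a vector of at most $101b$ bits, their sum modulo $2$ can be passed up to the sink with one block of size $b$ per node. We call this \emph{aggregation}.

\begin{lemma}[Draft]\label{lem:draft}
Let $H$ have reach $r\le\ell+2$, and let integers $b_v\ge\ell$ be given for some set of agents. With $O(D+rL|H|+r\sum_vb_v)$ broadcasts, the sink obtains estimates $\tilde x_v$ of their bits. Provided that no aggregation block fails, the errors $\tilde x_v\oplus x_v$ are independent, and are nonzero with probability at most $e^{-100b_v}$.
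\end{lemma}
\begin{proof}
Send $x_v$ to a nearest hub, using a block of size $b_v$ on each hop. This fails with probability at most $re^{-101b_v}\le e^{-100b_v}$. Make each arriving bit a token of weight $1/L$. Each group has fewer than $2L$ bits. Place them in distinct coordinates and aggregate with blocks of size $L$. The cost follows from~\eqref{eq:routes}.
\end{proof}

\begin{lemma}[Reply]\label{lem:reply}
There is a set $Y$ of at most $2\gamma$ agents such that $Y\cup\{v_0\}$ has reach $2$. The sink can send one bit to all agents with $O(N+\gamma L)$ broadcasts, each agent erring with probability at most $e^{-L}$ if no block of size $L$ fails.
\end{lemma}
\begin{proof}
Let $y$ attain $\gamma$, and start with $Y=\emptyset$. While some agent $v$ has $y(\Nb[v]\setminus\Nb[Y])>\frac12$, add it to $Y$. This happens at most $2\gamma$ times. Afterwards $y(\Nb[v]\cap\Nb[Y])\ge\frac12$ for every agent, which gives reach $2$.

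Send the bit down a tree of $O(\gamma)$ nodes containing $Y\cup\{v_0\}$, with each node broadcasting a block of size $L$. Every $u\in\Nb[Y]$ now knows the bit, and repeats it $\lceil cLy_u\rceil$ times. Every other agent receives at least $cL/2$ noisy copies and takes a majority. A large constant $c$ suffices.
\end{proof}

\subsection{In-network Computing Scheme}\label{sec:scheme}
We describe the scheme for the BSC. It takes a set $Y$ as a parameter, which is either empty or the set of Lemma~\ref{lem:reply}.

\emph{Prices.} Let $k_v$ be the largest power of two not exceeding $\min\{(d_v+2)/3,\,L/\ell\}$. The \emph{price} of agent $v$ is $t_v=L/k_v$. Then $\ell\le t_v\le\ell+6L/d_v$, so
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_vt_v=O(\rho L+N\ell).
\end{equation}
A neighbor $u$ of $v$ is \emph{cheap} for $v$ if it is an agent with $t_u\le t_v/128$. Call $v$ \emph{steep} if it has at least $k_v$ cheap neighbors, and \emph{flat} otherwise.

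\emph{Hubs and helpers.} Start with $H=Y\cup\{v_0\}$. While some flat agent $v$ has $k_v$ neighbors that are neither cheap nor covered, add $v$ to $H$. Each addition newly covers agents of total price more than $L/128$. Hence
\begin{equation}\label{eq:hubs}
|H|\le1+|Y|+128\Lambda/L.
\end{equation}
A steep agent picks $k_v$ cheap neighbors as its \emph{helpers}. A flat agent picks $k_v$ covered neighbors that are not cheap. These exist because $d_v\ge3k_v-2$.

Every flat agent is within distance $2$ of $H$. From a steep agent we reach a flat one by repeatedly moving to a cheap neighbor. Any two prices differ by a factor of at most $\min\{L,2d_{\max}/d_{\min}\}$. So $H$ has reach
\begin{equation}\label{eq:reach}
r\le\min\Big\{h_{\max},\ 2+\log_{128}\min\Big\{L,\frac{2d_{\max}}{d_{\min}}\Big\}\Big\}.
\end{equation}
In particular, $r\le\ell+2$.

\emph{Items and checks.} Each agent $v$ will hold $n_v$ \emph{items} of $\ell$ bits each. A \emph{layer} consists of all items of the agents that have a given price $t=L/k$ and a given kind, steep or flat. Put
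\[
m=\begin{cases}\max\{1,k/\ell\}&\text{in a steep layer},\\ k&\text{in a flat layer},\end{cases}
\qquad s=\frac{32m\ell}{k}.
\]
In each layer, each helper splits the items of the agents it helps into \emph{bundles} of $m$ items, of which at most one is incomplete. The \emph{check} of a bundle $\beta$ is
\begin{equation}\label{eq:check}
\sum_{i\in\beta}\mathbf A_{\beta,i}\,z_i\in\mathbb F_2^{s},
\end{equation}
where $z_i\in\mathbb F_2^\ell$ is the value of item $i$. The matrices are supplied by Lemma~\ref{lem:code}. Every item lies in exactly $k$ bundles.

The items of agent $u$ are obtained by concatenating $x_u$ with all checks that $u$ computes in steep layers, and cutting the result into $\ell$-bit pieces, padded with zeros. These checks come from layers of higher price, so the definition is not circular.

The scheme has four steps.
\begin{enumerate}
\item The sink obtains a draft $\tilde{\mathbf x}$ by Lemma~\ref{lem:draft}, with $b_v=t_v$.
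\item In decreasing order of price, each agent $v$ broadcasts each of its items as a block of size $t_v$. Helpers evaluate~\eqref{eq:check} on the values they decode.
\item Each check of a flat layer of price $t$ is sent to an adjacent hub as a block of size $t$. A helper that is itself a hub keeps the check.
\item Each flat check becomes a token of weight $L^{-3}$ in Lemma~\ref{lem:routes}. Let $Z_g$ be the vector of the checks of group $g$, as the hubs decoded them. A uniformly random linear hash of $Z_g$, of length $6L$, is aggregated along $U_g$ with blocks of size $L$.
\end{enumerate}
The sink never speaks in these steps.

\emph{Number of broadcasts.} In a steep layer, a complete bundle produces $32\ell/k$ check bits per item. An incomplete bundle can occur only if $m>1$, and then it produces $32$ bits. There are at most $\ell$ different prices. Therefore
\[
n_u\le34+32\sum_{v\text{ steep, helped by }u}\frac{n_v}{k_v}.
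\]
Let $\omega_v=1$ for all $v$, or $\omega_v=h_v$ for all $v$. If $u$ helps a steep agent $v$, then $t_u\omega_u\le t_v\omega_v/64$. Multiply the last display by $t_u\omega_u$ and sum over $u$. The second term contributes at most $\frac12\sum_vn_vt_v\omega_v$, so
\begin{equation}\label{eq:cascade}
\sum_vn_vt_v\omega_v\le68\sum_vt_v\omega_v.
\end{equation}
Thus Step 2 costs $O(\Lambda)$.

A flat layer has at most as many complete bundles as items, so these cost $O(\Lambda)$ in Step 3. An agent $u$ has at most one incomplete flat bundle for each price $t<128t_u$, and these cost $O(t_u)$ together.

A flat check containing an item of $v$ ends at a hub within distance $2$ of $v$. By~\eqref{eq:cascade}, the sum over tokens in~\eqref{eq:routes} is at most
\[
L^{-3}\sum_vn_vk_v(h_v+3)=O(D/L).
\]
So Step 4 costs $O(D+rL|H|)$. Adding Step 1 and using~\eqref{eq:hubs}, the total is
\begin{equation}\label{eq:total}
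O\big(D+r(\Lambda+L|Y|)\big).
\end{equation}

\section{Analysis of the Error Probability}
\begin{theorem}[Upper bounds on every graph]\label{thm:upper}
For every $\G$ and both channels,
\begin{equation}\label{eq:up1}
C^+(\G)=O\big(D+(\rho+\gamma)\log N+N\log\log N\big).
\end{equation}
Moreover, even with a silent sink,
\begin{equation}\label{eq:up2}
C(\G)=O\big(D+\kappa\,(\rho\log N+N\log\log N)\big),
\end{equation}
where $\kappa=\min\{h_{\max},\log(2d_{\max}/d_{\min}),\log\log N\}$.
\end{theorem}

The proof uses two lemmas. The first recovers a layer from its checks. It needs no expansion assumption on the graph.

\begin{lemma}\label{lem:code}
In each layer the matrices in~\eqref{eq:check} can be chosen as follows. Suppose that bundles are marked independently, each with probability at most $e^{-40t}$. Then, except with probability $e^{-4L}$ times the number of items, minimum-distance decoding recovers all items, whatever their values and however the marked checks are altered.
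\end{lemma}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

The second lemma shows that $6L$ hash bits suffice for a group of up to $2L^3$ checks. One error can change many checks, so we count the errors themselves.

\begin{lemma}\label{lem:hash}
For each group $g$, the sink recovers $Z_g$ from $\tilde{\mathbf x}$ and the hash, except with probability $O(e^{-2L})$.
\end{lemma}
\begin{proof}
Trace the computation of $Z_g$ backwards. The items in the bundles of the group's checks have level $0$. If a steep check overlaps an item of level $j$, the items in its bundle have level $j+1$. An item overlaps at most $\ell$ checks, and their bundles hold at most $L$ items in all. So level $j$ has at most $2L^{4+j}$ items, counted with multiplicity. Each has price at least $128^j\ell\ge(j+1)\ell$.

With each occurrence of an item, associate two \emph{faults}: the error vector of its block at the helper concerned, and the draft error of its owner. At level $0$, include also the error vectors of the group's blocks in Step 3. Keep only the first occurrence of each fault. The faults are then independent. There are at most $6L^{4+j}$ of them at level $j$. Each has at most $32\ell$ bits, and is nonzero with probability at most $e^{-100(j+1)\ell}$. The vector $Z_g$ is a known linear function of $\tilde{\mathbf x}$ and the faults.

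Describe a nonzero fault of level $j$ by $j$ in unary, its index and its value. This takes at most $40(j+1)\ell$ bits. Let $\sigma$ be the total length of the descriptions of all nonzero faults. Since $L\le2^\ell$,
\[
\E e^{\sigma}\le\exp\Big(\sum_{j\ge0}6L^{4+j}e^{-60(j+1)\ell}\Big)\le e.
\]
Hence $\Pr(\sigma>2L)\le e^{1-2L}$.

The sink computes a candidate for $Z_g$ from each of the fewer than $2^{2L+1}$ descriptions of length at most $2L$, and selects one with the right hash. The hash function is independent of $Z_g$ and of the candidates. So a wrong candidate matches with probability at most $2^{2L+1-6L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:hash}, the sink knows all flat checks as the hubs decoded them. Mark a bundle if its helper misdecodes one of its items, or if its check is misdecoded in Step 3. Different bundles involve different pairs of a block and a receiver. The marks are therefore independent, with probability at most $(m+1)e^{-101t}\le e^{-40t}$. Unmarked checks are correct.

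By Lemma~\ref{lem:code}, the sink decodes all flat layers. It then decodes the steep layers in increasing order of price. The checks of a steep layer are contained in items of lower price, which it already knows. At the end it knows every item, and hence $\mathbf x$.

Taking $Y=\emptyset$ in~\eqref{eq:total} and using~\eqref{eq:Lambda} and~\eqref{eq:reach} gives~\eqref{eq:up2}. Taking $Y$ from Lemma~\ref{lem:reply} gives $r\le2$ and $|Y|\le2\gamma$. The sink then returns $f(\mathbf x)$ by the same lemma, which gives~\eqref{eq:up1}.
\end{proof}

\section{Erasure Networks with Feedback}
Over the BEC, the sink knows which bits it lacks and can ask for them.

\begin{theorem}[Upper bound for erasures]\label{thm:bec}
Let $d\ge1$, and let $N_d$ be the number of agents of degree less than $d$. For the BEC, with a sink that may broadcast, every $\G$ satisfies
\[
C(\G)\le C^+(\G)=O\big(D+(N/d+N_d)\log N\big).
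\]
\end{theorem}

Both $\rho$ and $\gamma$ are at most $(N+1)/d+N_d$. So the reply is affordable by Lemma~\ref{lem:reply}, and the case $d<2L/\ell$ follows from~\eqref{eq:up1}. Assume $d\ge2L/\ell$. Let $k$ be the largest power of two not exceeding $\min\{d/2,L\}$, and put
\[
t=\frac Lk\le\ell,\quad Q=2^S=\ell^3,\quad w=\ell^4,\quad\lambda=\frac L\ell,\quad R=\frac{3L}Q.
\]
It remains to collect $\mathbf x$ with $O(B)$ broadcasts, where $B=D+Nt+LN_d$. By repeating each broadcast a constant number of times, we may assume that $\epsilon$ is as small a constant as we need.

\subsection{Bundles, Relays and Exchanges}
Let $H$ initially consist of the sink and the agents of degree less than $d$. While some agent has $k$ uncovered neighbors, add it to $H$. Then $L|H|=O(B)$, every agent of degree at least $d$ has $k$ covered neighbors, and $H$ has reach $2$.

An agent is \emph{eligible} if $d_v\ge d$ and $h_v\le L$. Each eligible agent picks $k$ covered neighbors as helpers. Each helper splits the agents it helps into bundles of size $k$, at most one of them incomplete. It is the \emph{holder} of these bundles, and attaches them to a hub equal or adjacent to itself. Let $h(\beta)$ be one plus the distance from the hub of bundle $\beta$ to the sink. Charge complete bundles evenly to their members, and incomplete ones to their holders. This shows that there are at most $2N+1$ bundles and that $\sum_\beta h(\beta)=O(D)$.

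Independently, make each bundle a \emph{relay} with probability $2w/k$, and give each bundle a uniform \emph{turn} in $\{1,\dots,R\}$. An eligible agent is \emph{regular} if it lies in at least $w$ relays, and in at least $k/(2R)$ bundles of each turn. Since $k/R\ge\ell^2/3$, the Chernoff bound shows that this fails with probability at most $e^{-w/4}+Re^{-k/(8R)}=o(1/L)$. By Markov's inequality, we can fix a choice in which:
\begin{itemize}
\item at most $N/L$ eligible agents are not regular;
\item there are $O(Nw/k)$ relays;
\item the sum of $h(\beta)$ over the relays is $O(Dw/k)$.
\end{itemize}
At most $N_d+D/L+N/L$ agents are not regular. We collect their bits by Lemma~\ref{lem:draft} with $b_v=L$, at cost $O(B)$, and remove them from the bundles. Each regular agent designates exactly $w$ of the relays containing it as its own.

Apply Lemma~\ref{lem:routes} to the bundles, with weight $1/(tw)$ for a relay and $1/L$ otherwise. Then
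\begin{equation}\label{eq:becroutes}
L\sum_g|U_g|=O(B).
\end{equation}
Each group has at most $2L$ bundles, of which at most $2tw$ are relays. We may assume $|U_g|\le3L^2$, since otherwise a tree of shortest paths is smaller. Two groups are \emph{adjacent} if they are equal or if some agent lies in a bundle of each. A group is adjacent to at most $2L^3$ groups.

An \emph{exchange of size $b\ge\ell$} with group $g$ has four parts.
\begin{enumerate}
\item The sink sends a block of size $b$ down $U_g$.
\item The hubs repeat it to the holders in a separate block.
\item The holders broadcast a prescribed number of \emph{answers}. An answer is $0$, $1$ or ``?'', and takes two bits. A hub reads an answer with an erased bit as ``?''.
\item A block of size $b$ is passed up $U_g$, each node combining its own data with those of its children.
\end{enumerate}
The exchange is \emph{lost} if a decoding in part 1 or 4 fails. A node that fails, or hears a failure flag, passes on a flag, so the sink detects every loss. A loss has probability at most $6L^2e^{-101b}\le e^{-10b}$. A holder that lacks an instruction or a requested bit answers ``?''. Thus every input bit that reaches the sink is correct.

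\subsection{First Phase: Leaving Few Bits Missing}
Each regular agent broadcasts its bit once. Then come $c_0\ell$ rounds, for a constant $c_0$. In each round, each group has one exchange of size $\lambda$, with $\lambda/w$ answers per relay. By~\eqref{eq:becroutes}, the phase costs $O(B)$.

Using shared coins, order the $w$ relays of each regular agent uniformly and independently. There are stages $i=0,\dots,S$. The \emph{stage-$i$ queries} of an agent go to its relays in positions $2^i,\dots,2^{i+1}-1$, and ask for its bit. Let $M_0$ be the set of regular agents. In stage $i$, only the queries of agents in $M_i$ are made. The set $M_{i+1}$ consists of the agents of $M_i$ for which all these queries fail.

For a large constant $A$, give relay $\beta$ the quota
\[
q_i(\beta)=\big\lceil A\,2^i|M_i\cap\beta|/w\big\rceil.
\]
Let $P_{g,i}$ be the publicly known list of regular agents that have a stage-$i$ query at a relay of $g$. \emph{Task} $(g,i)$ has three steps.
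\begin{enumerate}
\item The sink sends the subset $M_i\cap P_{g,i}$. It cuts the list into segments of length $4^i$, and uses one bit per segment and $2i+1$ bits per member of the subset.
\item Each relay answers its queries in a fixed order. The sink runs just enough exchanges for every relay $\beta$ of $g$ to give $q_i(\beta)$ answers.
\item The hubs send up the results of the at most $2^i|M_i\cap P_{g,i}|$ queries by aggregation, with ``?'' for those left unanswered.
\end{enumerate}
Every exchange has a header of $O(\ell)$ bits giving the stage, the step and the position in the step. A lost exchange is repeated, and hubs keep the answers from the last repetition. The number of exchanges in the task that are not lost is
\begin{equation}\label{eq:work}
O\bigg(1+\frac{|P_{g,i}|}{4^i\lambda}+\frac{2^i}{\lambda}\Big(|M_i\cap P_{g,i}|+\max_\beta|M_i\cap\beta|\Big)\bigg),
\end{equation}
where $\beta$ ranges over the relays of $g$.

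Task $(g,0)$ starts in the first round. Task $(g,i)$ starts as soon as $(g',i-1)$ has ended for all $g'$ adjacent to $g$. At that time the sink knows the part of $M_i$ that it needs. Idle slots carry dummy bits, so the order of speakers is predetermined.

Different groups may thus be in different stages, and a stage that meets unusually many erasures can take longer. We bound the total delay along chains of tasks, an idea used by Rajagopalan and Schulman~\cite{RS}. Say that two regular agents \emph{conflict} if they lie in bundles of the same group. An agent conflicts with at most $2L^3$ agents, including itself.

\begin{lemma}\label{lem:phase}
For suitable constants $A$ and $c_0$, and small enough $\epsilon$, the following holds except with probability $O(Ne^{-L})$. All tasks end within $c_0\ell$ rounds, and every regular agent conflicts with fewer than $L/Q$ members of $M_{S+1}$.
\end{lemma}
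\begin{proof}
See Appendix~\ref{app:phase}.
\end{proof}

\subsection{Second Phase: Fetching the Remaining Bits}
Each regular agent broadcasts its bit $t$ more times. Then come $R$ rounds, with one exchange of size $Q$ per group in each. A bundle speaks only in the round equal to its turn, and gives $t$ answers. This phase also costs $O(B)$.

In each round the sink selects a maximal set of still missing agents in which no two conflict. Each group contains at most one selected agent, and the sink names it with $O(\ell)$ bits. Every bundle that contains this agent and has the current turn repeats its bit $t$ times. Any copy heard by a hub is passed up to the sink.

\begin{proof}[Proof of Theorem~\ref{thm:bec}]
Condition on the conclusion of Lemma~\ref{lem:phase}. A selected agent lies in at least $k/(2R)$ bundles of the current turn. All bundles containing it have distinct holders. So the receptions of its $t$ new broadcasts at the current holders have affected nothing so far. If all blocks are decoded, each of these bundles fails independently, with probability at most $\epsilon^t+(2\epsilon)^t\le(3\epsilon)^t$. Since $tk/(2R)=Q/6$, the attempt fails with conditional probability at most
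\[
2ke^{-10Q}+(3\epsilon)^{Q/6}\le e^{-4Q}.
\]

Suppose that $v$ is still missing at the end. By maximality, each round has a selected agent that conflicts with $v$. Consider the first such agent in a fixed order. Fewer than $L/Q$ of these $R$ attempts succeed, since each success removes a member of $M_{S+1}$ that conflicts with $v$. So at least $2L/Q$ of them fail, which has probability at most $2^Re^{-8L}\le e^{-L}$. A union bound over $v$ completes the proof.
\end{proof}

\section{Comparison of the Upper and Lower Bounds}
Write $\Phi(\G)=D+\rho\log N+N\log\log N$. The first two corollaries follow directly from Theorems~\ref{thm:lower}--\ref{thm:bec}.

\begin{corollary}[BSC]\label{cor:bsc}
For every connected undirected $\G$,
\[
C^+(\G)=\Theta(\Phi(\G)+\gamma\log N),
\]
and $C(\G)$ lies between $\Omega(\Phi(\G))$ and $O(\Phi(\G)\log\log N)$. Further, $C(\G)=\Theta(\Phi(\G))$ if $h_{\max}=O(1)$, or if $d_{\max}=O(d_{\min})$, or if $d_{\min}=\Omega(\log N/\log\log N)$.
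\end{corollary}

\begin{corollary}[BEC]\label{cor:bec}
Let the sink be allowed to broadcast. If all agents have degree $\Theta(d)$, then $C(\G)$ and $C^+(\G)$ are $\Theta(D+N\log N/d)$. If $d_{\min}=\Omega(\log N)$, both are $\Theta(D)$.
\end{corollary}

In the two-layer network of~\cite{YKG}, the inter-agent graph is directed and each agent has a separate link to the sink. Count inter-agent broadcasts and transmissions to the sink equally. Let $d_v$ be one plus the number of other agents that hear $v$.

\begin{corollary}[Two-layer networks]
For every directed inter-agent graph, collection over the BSC with a silent sink costs $\Theta(\rho\log N+N\log\log N)$. Over the BEC, if the sink can broadcast to the agents, collection costs $O(N+(N/d+N_d)\log N)$ for every $d\ge1$. With such a sink, the cost is $\Theta(N)$ with probability $1-o(1)$ on the random graph with edge probability $c\log N/N$, for any fixed $c>0$.
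\end{corollary}
\begin{proof}
Sending every bit on both layers changes the cost by a factor of at most $2$. The lower bounds for Problem 1 did not use the symmetry of the links. In the schemes, choose helpers among the out-neighbors and the sink. Every node is covered by the sink, so $r=1$ and $D=N$. Inter-agent links are then used only from an agent to its helpers. For the random graph, take $d=\frac c2\log N$. The Chernoff and Markov inequalities give $N_d\le N/\log N$ with probability $1-o(1)$.
\end{proof}

For collection alone, the conditions in Corollary~\ref{cor:bsc} cannot simply be dropped. The example uses rapidly growing levels to keep $\rho$ small, as in~\cite{EPS}.

\begin{proposition}\label{prop:gap}
There is an infinite family of graphs on which $C(\G)=\Omega(\Phi(\G)\log\log\log N)$ for both channels.
\end{proposition}
\begin{proof}
Take a rooted tree with $q$ levels of sizes $\nu_1=1,\nu_2,\dots,\nu_q$, in which each node of level $j<q$ has $q\nu_j$ children. Make the last level a clique. The resulting graph has $n$ nodes, where $\log\log n=\Theta(q)$. Join the roots of $M=2^{n^2}$ copies to the sink.

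In each copy the inverse degrees sum to between $1$ and $2$. Also $N=nM$ and $D\le qN$, so $\Phi(\G)=\Theta(Mn^2)$ and $q=\Theta(\log\log\log N)$.

Fix a level $j$. Each broadcast from level $j$ of a copy has exactly one reception at a parent. Erasing all these receptions hides that level from the sink. By Lemma~\ref{lem:cut}, level $j$ makes $\Omega(\log M)$ broadcasts in all but $2\sqrt M$ copies. Summing over $j$ gives $\Omega(qMn^2)$.
\end{proof}

\section{Conclusions}
On an undirected BSC network with a predetermined schedule, the parameters $N$, $D$, $\rho$ and $\gamma$ determine the cost of collection with a reply up to a constant factor. Over the BEC with feedback, logarithmic minimum degree makes the overhead of noise constant. We have not determined the exact order of collection alone on every graph: over the BSC, its largest ratio to $\Phi$ lies between the orders $\log\log\log N$ and $\log\log N$. We also leave open whether the term $N\log\log N$ in~\eqref{eq:up1} can be removed for the BEC on all graphs.

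\appendices

\section{Proof of Lemma~\ref{lem:routes}}\label{app:routes}
Assign every node to a nearest hub. An edge whose ends are assigned to different hubs gives a path of length at most $2r+1$ between these hubs. Since $\G$ is connected, $|H|-1$ such paths connect $H$. So some tree $\mathcal T$ with at most $(2r+1)|H|$ edges contains $H$.

Root $\mathcal T$ at $v_0$ and work upwards from the leaves. Each node receives from each child a pile of tokens of weight less than $1$. It merges these piles and its own tokens one at a time. Whenever the weight reaches $1$, it closes a group, whose weight is then less than $2$. It passes what remains to its parent. The remainder at $v_0$, if any, is the last group.

Each edge of $\mathcal T$ carries at most one pile, and a pile is never split. So the edges traveled by the tokens of different groups form edge-disjoint connected subgraphs. The subgraph of the remainder contains $v_0$. Join each other subgraph to $v_0$ by a shortest path from the token of that group nearest to $v_0$. Since the group has weight at least $1$, this path has length at most $\sum_{j\in g}\alpha_jh_{u_j}$. Let $U_g$ be a spanning tree of the result. There are at most $1+\sum_j\alpha_j$ groups, and~\eqref{eq:routes} follows.

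\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Join two items if they share a bundle. This graph has maximum degree at most $km\le L^2$. So an item lies in at most $(eL^2)^j\le2^{4\ell j}$ connected sets of size $j$. For a connected set $X$ of size $j$, let $\Gamma(X)$ be the set of bundles that meet $X$, and let $n=|\Gamma(X)|$. Then
\begin{equation}\label{eq:nbrs}
n\ge k,\qquad n\ge jk/m\ge j,\qquad sn\ge32\ell j.
\end{equation}

\emph{Choice of the matrices.} Choose them uniformly and independently. Call $X$ \emph{bad} if some vector of item values with support exactly $X$ has zero checks on at least half of $\Gamma(X)$. For a fixed such vector, the $n$ checks are independent and uniform. Since $s\ge32$,
\[
\Pr(X\text{ is bad})\le2^{\ell j}2^n2^{-sn/2}\le2^{\ell j-sn/4}\le2^{-7\ell j}.
\]
This event depends only on the matrices of the items in $X$. Put $\xi_X=2^{-6\ell|X|}$. The sum of $\xi_X$ over the connected sets containing a given item is at most $\sum_{j\ge1}4^{-j}=\frac13$. Hence
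\[
\xi_X\prod_{X'\cap X\neq\emptyset}(1-\xi_{X'})\ge2^{-6\ell j}(2/3)^j\ge2^{-7\ell j}.
\]
This is the hypothesis of the general Lov\'asz local lemma~\cite{AS}. So some choice of matrices has no bad set, and we fix one.

\emph{Decoding.} The decoder outputs item values that disagree with as few of the given checks as possible. Suppose that it errs, and let $X$ be a connected component of the set of wrong items. No bundle in $\Gamma(X)$ contains a wrong item outside $X$. Suppose that $n'$ bundles of $\Gamma(X)$ are marked. Since $X$ is not bad, the output has at least $n/2-n'$ disagreements in $\Gamma(X)$. Correcting the values on $X$ would leave at most $n'$ disagreements there, and would change no other check. Hence $n'\ge n/4$.

By~\eqref{eq:nbrs}, $tn\ge L$ and $tn\ge\ell j$. So for a fixed $X$, the event $n'\ge n/4$ has probability at most
\[
2^ne^{-10tn}\le e^{-9tn}\le e^{-4L}e^{-5\ell j}.
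\]
The sum over all connected sets containing a given item is at most $e^{-4L}$.

\section{Proof of Lemma~\ref{lem:phase}}\label{app:phase}
For the analysis, let the phase continue until all tasks end, with part 2 of each exchange noiseless after round $c_0\ell$. Call a relay \emph{deaf} if its holder fails to decode part 2 of some exchange of its group. This has probability at most $c_0\ell e^{-101\lambda}\le e^{-\lambda}$. The relays of an agent have distinct holders. So the probability that at least $4\ell$ of them are deaf is at most $w^{4\ell}e^{-4L}\le e^{-3L}$.

Condition on the inputs and on all erasure patterns in part 2, and assume that every agent has fewer than $4\ell$ deaf relays. Let $\F_i$ be generated by the first $2^i-1$ positions of all the orderings, the noise in the tasks of stages before $i$, and the initial receptions that the queries of those stages ask about. The set $M_i$ and the starting times of the stage-$i$ tasks are $\F_i$-measurable. The remaining noise used in stage $i$ is independent of $\F_i$.

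\emph{Step 1: one stage.} We claim that for every $X\subseteq M_i$,
\begin{equation}\label{eq:stage}
\Pr(X\subseteq M_{i+1}\mid\F_i)\le e^{-4\cdot2^i|X|}.
\end{equation}
Fewer than $2Q\le w/2$ positions of any ordering are used. So, given $\F_i$, any $n$ specified stage-$i$ queries go to specified relays with probability at most $(2/w)^n$.

A failed query has at least one of three causes. Its relay is deaf; or its relay $\beta$ is \emph{overloaded}, meaning that it receives more than $q_i(\beta)$ queries; or neither holds, and the initial broadcast or an answer bit was erased. Fix a set $J$ of $n\ge1$ queries. They all have the first cause with probability at most $(8\ell/w)^n$. They all have the third cause with probability at most $(3\epsilon)^n$.

Suppose that they all go to overloaded relays. List the first query of $J$, its relay $\beta_1$, and the $n_1$ other queries received by $\beta_1$. Then take the first query of $J$ not yet listed, and continue in the same way. We have $n_j\ge q_i(\beta_j)\ge1$ and $\sum_j(n_j+1)\ge n$, so $\sum_jn_j\ge n/2$. Given the numbers $n_j$, there are at most $w$ choices for $\beta_j$. The other queries at $\beta_j$ can be chosen in at most
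\[
\binom{2^i|M_i\cap\beta_j|}{n_j}\le(ew/A)^{n_j}
\]
ways. Each list occurs with probability at most $\prod_j(2/w)^{n_j+1}$. So the lists with given numbers $n_j$ have total probability at most $(4e/A)^{\sum_jn_j}$. At most $2^p$ sequences of positive integers sum to $p$. For $A\ge16e$, the second cause therefore has probability at most
\[
\sum_{p\ge n/2}(8e/A)^p\le\big(2\sqrt{8e/A}\big)^n.
\]

Let $\eta=\max\{8\ell/w,\,3\epsilon,\,2\sqrt{8e/A}\}$. If all $K=2^i|X|\ge1$ queries of $X$ fail, at least a third of them share a cause. This has probability at most $3\cdot2^K\eta^{K/3}$, which is at most $e^{-4K}$ when $\eta$ is a small enough absolute constant. This fixes $A$ and $\epsilon$, and proves~\eqref{eq:stage}.

Applying~\eqref{eq:stage} with $i=S$, a given agent conflicts with $L/Q$ or more members of $M_{S+1}$ with probability at most $(2L^3)^{L/Q}e^{-4L}\le e^{-3L}$. This proves the second assertion of the lemma.

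\emph{Step 2: work along a chain.} A group has at most $2tw$ relays of at most $k$ agents each. So $|P_{g,i}|$ is a sum of independent indicators with total mean at most $2^{i+1}L$. By the Chernoff bound,
\begin{equation}\label{eq:list}
|P_{g,i}|\le12\cdot2^iL
\end{equation}
except with probability $2^{-12L}$.

A \emph{chain} is a sequence of groups $g_0,\dots,g_S$ in which consecutive groups are adjacent, together with a relay $\beta_i$ of each $g_i$. Take $\beta_i=\emptyset$ if $g_i$ has no relay. There are at most $O(N)(4L^4)^{S+1}=O(Ne^L)$ chains. Fix one, and put
\[
W_i=M_i\cap(P_{g_i,i}\cup\beta_i).
\]
Let $\phi_i(v)$ be the fraction of the $w$ relays of $v$ that lie in $g_i$. Given $\F_i$, agents belong to $P_{g_i,i}\cup\beta_i$ independently, with probabilities at most
\[
p_i(v)=\mathbf 1[v\in\beta_i]+2^{i+1}\phi_i(v).
\]
Since $\sum_v\phi_i(v)\le2L$, we have $\sum_vp_i(v)\le5\cdot2^iL$. For $i\ge1$, inequality~\eqref{eq:stage} for stage $i-1$ gives
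\begin{align*}
\E\big[e^{2^i|W_i|}\,\big|\,\F_{i-1}\big]
&\le\sum_Xe^{2^i|X|}\Pr(X\subseteq W_i\mid\F_{i-1})\\
&\le\prod_v\big(1+e^{-2^i}p_i(v)\big)\\
&\le\exp\big(5L\,2^ie^{-2^i}\big).
\end{align*}
These exponents sum to at most $2L$. For $i=0$ we have $\E e^{|W_0|}\le e^{5eL}\le e^{14L}$.

The set $W_{i-2}$ is $\F_{i-1}$-measurable. We may therefore multiply these bounds over the even $i$, and separately over the odd $i$. Each product is at most $e^{16L}$, so Markov's inequality gives
\[
\Pr\Big(\sum_i2^i|W_i|>40L\Big)\le2e^{-4L}.
\]
Take a union bound over all chains. Combine it with~\eqref{eq:work} and~\eqref{eq:list}, and use $S+1\le\ell=L/\lambda$. Except with probability $O(Ne^{-L})$, the tasks $(g_i,i)$ of every chain together have at most $c_1\ell$ exchanges that are not lost. The integer constant $c_1$ depends only on $A$.

\emph{Step 3: lost exchanges.} Put $c_0=c_1+1$. The tasks of a fixed chain run in successive disjoint time intervals. Each of their exchanges is lost with probability at most $e^{-10\lambda}$, given the past. So at least $\ell$ of the first $c_0\ell$ exchanges are lost with probability at most $2^{c_0\ell}e^{-10L}$. After another union bound, every chain has at most $c_0\ell$ exchanges in all.

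Finally, start from any task $(g,S)$ and repeatedly step back to the prerequisite task that ended last. This gives a chain whose tasks run without a gap from the first round to the end of $(g,S)$. Hence every task ends within $c_0\ell$ rounds.

\end{document}
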